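\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{example}[prop]{Example}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\DeclareMathOperator{\tp}{top}

\title{From Condorcet Winners to Stable Committees for Intermediate Preferences on Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearwater, Puppe and Slinko (2015) showed that linear orders which are intermediate on a median graph form a Condorcet domain, so that some alternative cannot be overturned by a majority. We extend this theorem from one winner to any number of winners. For every such profile with $n$ voters and every committee size $k$, there is a committee such that no alternative is preferred to all of its members by more than $n/(k+1)$ voters. This bound is optimal for every $k$. We deduce that a set of linear orders is a Condorcet domain if and only if such committees exist for all profiles over it, all subsets of alternatives and all sizes. Finally, we show that for a profile from any Condorcet domain such a committee can be found in time polynomial in the numbers of voters and alternatives, without being given the median graph.
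\end{abstract}

\section{Introduction}

Majority voting may fail to produce a winner, since every alternative can lose to some other one. The sets of linear orders on which this never happens, whichever alternatives are on the ballot, are the Condorcet domains. They include the single-peaked, single-crossing and group-separable domains. Building on the representative voter theorem of Demange \cite{Dem12}, Clearwater, Puppe and Slinko \cite{CPS} proved that the orders of a profile which is intermediate on a median graph always form a Condorcet domain. Puppe and Slinko \cite{PS} then showed that every Condorcet domain is contained in one of this kind.

The same difficulty arises when $k$ representatives are to be elected. The role of a majority is now played by any group of more than $n/(k+1)$ of the $n$ voters, which is the Droop quota. Such a group has a justified complaint if its members prefer the same unelected alternative to everybody who was elected. Aziz et al.~\cite{Aziz} call a committee \emph{locally stable} if there is no such group, and propose this as a multi-winner version of the Condorcet principle; see also the Condorcet winning sets of \cite{ELS}. For unrestricted preferences stability can be guaranteed only after the quota is multiplied by a constant, and asymptotically this constant must be at least two \cite{JMW,Char}.

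Exact stability is known when preferences are organized along a line or a tree. Aziz et al.~\cite{Aziz} established it for single-peaked and for single-crossing profiles. Closely related equilibria had been obtained by Greenberg and Weber \cite{GW} for single-peaked preferences and by Demange \cite{Dem94} for intermediate preferences on trees. Pierczy\'nski and Skowron \cite{PSk} proved the existence of committees with the stronger property of core stability for top-monotonic preferences, another one-dimensional condition. To our knowledge, it was not known whether the mere absence of majority cycles is enough.

We prove that it is. Our main theorem says that every profile of linear orders which is intermediate on a median graph has a locally stable committee of every size, for arbitrary nonnegative weights of the voters. The Condorcet domain theorem of \cite{CPS} follows from the case $k=1$. As a consequence, Condorcet domains are exactly the domains on which locally stable committees exist for every profile, every subset of alternatives and every size. We also give a polynomial-time algorithm that finds such a committee for a profile from any Condorcet domain, although the associated median graph may be exponentially large.

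The proof divides the electorate in two and passes the fraction of a quota left unused by one part to the other, in the spirit of surplus transfers in the single transferable vote. The main work lies in finding a suitable division. The idea of looking for a cut that separates no two voters with the same favorite appears, for grids, in a conjecture of Constantinescu and Elkind \cite{CE}. Our analysis of these cuts uses the decomposition theory of Gallai \cite{Gal}.

\section{Preliminaries}

\subsection{Profiles and stable committees}

Let $A$ be a set of $m$ alternatives and $V$ a finite set of voters. A \emph{profile} gives each $v\in V$ a strict linear order $\succ_v$ on $A$. We put $V_{ab}=\{v\in V\mid a\succ_v b\}$. The favorite alternative of $v$ is $\tp(v)$, and $\tp(X)=\{\tp(v)\mid v\in X\}$. A voter \emph{prefers $M$ to $N$} if she prefers each member of $M$ to each member of $N$. She \emph{ranks $M$ first} if she prefers $M$ to $A\setminus M$.

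\begin{definition}
The \emph{support} of $c\in A$ against a committee $W\subseteq A$ is
\[
S(c,W)=\{v\in V\mid c\succ_v w\text{ for all }w\in W\}.
\]
In a profile with $n$ voters, a committee $W$ of size $k$ is \emph{(locally) stable} if $|S(c,W)|\le n/(k+1)$ for all $c\in A$.
\end{definition}

Thus $S(c,W)=\emptyset$ for $c\in W$, and $S(c,\emptyset)=V$. A stable committee of size one is a weak Condorcet winner.

A set of linear orders is a \emph{Condorcet domain} if every profile over it has a transitive strict majority relation. It is classical that this holds if and only if the set has no \emph{cyclic triple}, that is, no three orders whose restrictions to some three alternatives are $abc$, $bca$ and $cab$; see \cite{PS}.

\subsection{Median graphs and intermediateness}

A vertex of a connected graph $G=(V,E)$ is \emph{between} $u$ and $v$ if it lies on a shortest path joining them. The graph is \emph{median} if for any three vertices exactly one vertex is between each two of them. A set is \emph{convex} if it contains every vertex between two of its members. The \emph{boundary} $\partial X$ of $X\subseteq V$ consists of the vertices of $X$ with a neighbor in $\overline X=V\setminus X$.

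A \emph{split} is a partition $h=\{H,\overline H\}$ of $V$ into two nonempty convex sets, which are called \emph{halfspaces}, or the \emph{sides} of $h$. The \emph{edges of $h$} are those joining its two sides. We use the following standard properties of median graphs \cite{Mul,BC}.

\begin{enumerate}
\item[(M1)] A nonempty convex set induces a median graph. Convex sets that intersect pairwise have a common vertex (the Helly property).
\item[(M2)] For a nonempty convex set $X$ and $v\in V$ there is a vertex of $X$, the \emph{gate} of $v$, which is between $v$ and every vertex of $X$.
\item[(M3)] Every edge is an edge of exactly one split.
\item[(M4)] For a split $\{H,\overline H\}$, the sets $\partial H$ and $\partial\overline H$ are convex. The edges of the split form a perfect matching between them, which is an isomorphism of the induced graphs.
\end{enumerate}

Since convex sets are connected, a convex set that meets both $X$ and $\overline X$ also meets $\partial X$.

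Two splits \emph{cross} if each side of one meets each side of the other. The four intersections are their \emph{quadrants}. We number them $X_0,\dots,X_3$, with indices modulo $4$, so that the sets $X_i\cup X_{i+1}$ are the four sides. By the Helly property, a convex set that meets $X_i$ and $X_{i+2}$ meets all four quadrants. By (M3) and connectedness, $g$ crosses $\{H,\overline H\}$ if and only if both sides of $g$ meet $\partial H$. In that case $\partial H$ contains an edge of $g$.

\begin{definition}
A profile whose voters are the vertices of $G$ is \emph{intermediate} on $G$ if every set $V_{ab}$ is convex.
\end{definition}

We shall need two further known results.

\begin{theorem}[Puppe and Slinko \cite{PS}]\label{closure}
Adding to a Condorcet domain the majority relation of a profile over it with an odd number of voters gives a Condorcet domain. A Condorcet domain closed under this operation, regarded as a profile with one voter for each order, is intermediate on a median graph.
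\end{theorem}

\begin{theorem}[Gallai \cite{Gal}; see \cite{GS}]\label{gallai}
Suppose the edges of a complete graph with at least two vertices are divided into three classes, and no triangle has an edge in each class. Then some class does not form a connected spanning subgraph.
\end{theorem}

\section{Stability property}

Throughout this section the profile is intermediate on a median graph $G=(V,E)$. A \emph{weighting} $\mu$ gives each voter a nonnegative real weight, and $\mu(X)$ is the total weight of $X$. We write $\mu|_X$ for the weighting that agrees with $\mu$ on $X$ and is zero elsewhere.

\begin{theorem}\label{main}
Let a profile be intermediate on a median graph $G=(V,E)$. For every weighting $\mu$ and every quota $q>0$ there is a set $W\subseteq\tp(V)$ such that
\[
|W|\le \mu(V)/q\qquad\text{and}\qquad \mu(S(c,W))<q\quad\text{for all }c\in A.
\]
\end{theorem}

Before proving this we study how the upper parts of the rankings change along the graph.

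If $\{V_{ab},V_{ba}\}$ is a split, we call it the \emph{color} of the pair $\{a,b\}$. Pairs on which all voters agree have no color. Let $\Gamma_h$ be the graph on $A$ formed by the pairs of color $h$. By (M3), the two ends of an edge of $h$ disagree exactly on these pairs.

\begin{lemma}\label{triangle}
If $\{a,b\}$ and $\{a,c\}$ have crossing colors $h$ and $g$, then $\{b,c\}$ has color $h$ or $g$.
\end{lemma}

\begin{proof}
Take an edge of $g$ in the boundary of a side of $h$, together with the neighbors of its ends across $h$. These four voters lie in four different quadrants, and by (M3) no split other than $h$ and $g$ separates them. One of them has $b\succ a\succ c$ and another has $c\succ a\succ b$. These two disagree on $\{b,c\}$.
\end{proof}

For a nonempty set $U$ of voters, the \emph{block} $B(U)$ is the smallest nonempty set of alternatives that every voter of $U$ ranks first. For an edge $e=xy$ we write $B(e)=B(\{x,y\})$. Note that $|B(e)|\ge2$ if and only if $\tp(x)\ne\tp(y)$.

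\begin{lemma}\label{block}
Join two alternatives whenever some voters of $U$ disagree on them. Then $B(U)$ is the connected component of this graph that contains $\tp(u)$, for any $u\in U$.
\end{lemma}

\begin{proof}
Let $C$ be this component and $c\notin C$. The voters of $U$ agree on how $c$ compares with each member of $C$. If they all had $a\succ c\succ b$, then $a$ and $b$ would not be joined. Since $C$ is connected and contains $\tp(u)$, they all rank $c$ below the whole of $C$. Hence $B(U)\subseteq C$. Conversely, $B(U)$ contains $\tp(u)$, and no member of $B(U)$ is joined to an alternative outside it.
\end{proof}

For an edge of $h=\{H,\overline H\}$ the graph in this lemma is $\Gamma_h$. For both $U=\partial H$ and $U=\partial\overline H$ it is the union of the graphs $\Gamma_g$ over all $g$ crossing $h$. We denote this union by $\Gamma_h^\times$.

\begin{definition}
A split $\{H,\overline H\}$ is \emph{sharp} if $B(\partial H)\ne B(\partial\overline H)$. Two crossing splits form a \emph{twisted pair} if all their edges have the same block $B$, and $|B|\ge2$.
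\end{definition}

\begin{example}
{\bf (a)} In a tree, a split is sharp exactly when the ends of its only edge have different favorites.

{\bf (b)} The orders $abcd$, $bdac$, $dcba$, $cadb$, placed in this sequence on a $4$-cycle, form an intermediate profile. The pairs $ab,ad,cd$ have one color and the pairs $ac,bc,bd$ have the other. Neither split is sharp, but the two form a twisted pair.
\end{example}

The next two lemmas restrict the alternatives that can attract support on both sides of a split.

\begin{lemma}\label{sharp}
Let $h=\{H,\overline H\}$ be sharp, $M=B(\partial H)$ and $N=B(\partial\overline H)$. Suppose that a convex set $S$ meets both sides of $h$ and that $S\subseteq V_{cw}$ for some $w\in M$. Then all voters of $\overline H$ prefer $N$ to $c$.
\end{lemma}

\begin{proof}
The sets $M$ and $N$ are different components of $\Gamma_h^\times$, so they are disjoint. The ends of an edge of $h$ therefore disagree on every pair in $M\times N$. These pairs have color $h$, so all voters of $\overline H$ prefer $N$ to $M$. Finally, $S$ contains a voter of $\partial H$. She ranks $M$ first and prefers $c$ to $w$, whence $c\in M$.
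\end{proof}

\begin{lemma}\label{twisted}
Let $h,g$ be a twisted pair with block $B$ and quadrants $X_0,\dots,X_3$. There are disjoint nonempty sets $M_0,\dots,M_3\subseteq B$ such that for every $i$:
\begin{enumerate}
\item[(i)] the voters of $X_i$ prefer $M_i$ to $B\setminus M_i$, and those of $\partial X_i$ rank $M_i$ first;
\item[(ii)] there is a side $L_i\supseteq X_i$ of $h$ or $g$ whose voters prefer $M_i$ to $M_{i+2}$, while all other voters prefer $M_{i+2}$ to $M_i$;
\item[(iii)] if $w\in\tp(X_i)\setminus M_i$, then all voters outside $X_i$ prefer $B$ to $w$;
\item[(iv)] if a convex set $S$ meets both $L_i$ and its complement, and $S\subseteq V_{cw}$ for some $w\in M_i$, then the voters of $S\setminus L_i$ prefer $M_{i+2}$ to $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every voter of $\partial X_i$ is an end of an edge of $h$ or $g$, so she ranks $B$ first. Let $\Lambda$ be the graph on $B$ formed by the pairs that have neither color $h$ nor color $g$. By Lemma~\ref{block}, $B$ is connected in both $\Gamma_h$ and $\Gamma_g$. By Lemma~\ref{triangle} and Theorem~\ref{gallai}, $\Lambda$ is disconnected.

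Let $dd'$ be an edge of $\Lambda$ and let $z$ lie in another component. The pairs $\{z,d\}$ and $\{z,d'\}$ have colors in $\{h,g\}$, and by Lemma~\ref{triangle} these colors coincide. So $V_{zd'}$ equals $V_{zd}$ or $V_{dz}$. In the latter case every voter ranks $z$ between $d$ and $d'$. Then $V_{dd'}=V_{dz}$, which is impossible for an edge of $\Lambda$. Thus $V_{zd'}=V_{zd}$. It follows that, for distinct components $C,C'$ of $\Lambda$, the set $V_{ab}$ is one and the same side of $h$ or $g$ for all $a\in C$ and $b\in C'$.

Consequently all voters of $X_i$ rank the components of $\Lambda$ in the same order. Let $M_i$ be the first of them. Opposite quadrants have opposite orders, so $M_i\ne M_{i+2}$. The set $X_i\cup X_{i+1}$ is connected, so some edge joins these two quadrants. Its ends rank $M_i$ and $M_{i+1}$ first, respectively. Since its block is $B\supsetneq M_i$, we have $M_i\ne M_{i+1}$. This proves disjointness, (i) and (ii).

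(iii) By (i) we have $w\notin B$. For $a\in B$, the convex set $V_{wa}$ meets $X_i$ but not $\partial X_i$. Hence it is contained in $X_i$.

(iv) The set $S$ meets $\partial L_i$, whose voters rank $B$ first, so $c\in B$. If $S$ meets $X_i$, then it meets $\partial X_i$. Then $c\in M_i$, and (ii) applies. Otherwise $S$ meets the other quadrant $X_j$ of $L_i$. As it does not meet all four quadrants, it misses $X_{j+2}$, so $S\setminus L_i\subseteq X_{i+2}$. The voters of $L_i$ prefer $w$ to $M_{i+2}$, hence $c\in B\setminus M_{i+2}$, and (i) applies.
\end{proof}

We now show that sharp splits or twisted pairs occur wherever favorites change.

\begin{lemma}\label{inside}
Let $X$ be convex, and let $M\subseteq A$ be ranked first by every voter of $\partial X$. If $\tp(X)$ meets both $M$ and $A\setminus M$, then there is a sharp split or a twisted pair all of whose edges lie in $X$.
\end{lemma}

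\begin{proof}
As $X$ is connected, some edge in $X$ has a block that meets both $M$ and $A\setminus M$. Choose such an edge $e$ whose block $B$ is maximal under inclusion. Then $|B|\ge2$, and no edge in $X$ has a block properly containing $B$.

We first claim that \emph{if one edge of a split $g=\{K,\overline K\}$ lies in $X$ and has block $B$, then so does every edge of $g$}.

For $x\in\partial K$, let $x^*$ be its neighbor in $\overline K$. This is the gate of $x$ in $\overline K$, and $x$ is the gate of $x^*$ in $K$. Since $X$ is convex and meets both sides of $g$, we have $x\in X$ if and only if $x^*\in X$. Let $x,y\in\partial K\cap X$ be adjacent, with $B(xx^*)=B$, and suppose that $B'=B(yy^*)$ differs from $B$. The sets $B$ and $B'$ are components of $\Gamma_g$, so they are disjoint. Voter $x$ ranks $B$ first and voter $y$ ranks $B'$ first. They thus disagree on every pair in $B\times B'$, and $B(xy)\supseteq B\cup B'$ by Lemma~\ref{block}. This contradicts maximality. Since $\partial K\cap X$ is connected, all edges of $g$ in $X$ have block $B$.

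If $\partial K\not\subseteq X$, there are adjacent $x,y\in\partial K$ with $x\in X$ and $y\notin X$. By (M4), $x^*\in X$ is adjacent to $y^*\notin X$. Both $x$ and $x^*$ then lie in $\partial X$, so $B=B(xx^*)\subseteq M$, a contradiction. The claim is proved.

Let $h=\{H,\overline H\}$ be the split of $e$. By the claim its edges lie in $X$ and have block $B$, so $B(\partial H)\subseteq B$. If $h$ is sharp we are done. Otherwise both ends of $e$ rank $B(\partial H)=B(\partial\overline H)$ first, so this set equals $B$. Thus $B$ is a component of both $\Gamma_h$ and $\Gamma_h^\times$.

It suffices to show that $B$ is a component of a single graph $\Gamma_g$ with $g$ crossing $h$. Indeed, an edge of $g$ in $\partial H\subseteq X$ then has block $B$, and by the claim $h,g$ is the required twisted pair.

Suppose not. Let $\mathcal F$ consist of the components of these graphs $\Gamma_g$ that lie in $B$. They are all proper subsets of $B$. We apply a standard argument from modular decomposition. Call $D\subseteq B$ \emph{homogeneous} if each $z\in B\setminus D$ is adjacent in $\Gamma_h$ to all members of $D$ or to none. Every $D\in\mathcal F$ is homogeneous. For if $D$ is a component of $\Gamma_g$ containing the edge $dd'$, and $\{z,d\}$ has color $h$ with $z\notin D$, then $\{z,d'\}$ cannot have color $g$, so it has color $h$ by Lemma~\ref{triangle}. Also, the union of two intersecting homogeneous sets is homogeneous.

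Since $B$ is connected in $\Gamma_h^\times$, we can build it from one member of $\mathcal F$ by repeatedly adding a member that meets the current union. The last step gives homogeneous sets $D,D'\subsetneq B$ with $D\cup D'=B$. As $B$ is connected in $\Gamma_h$, some $z\in B\setminus D\subseteq D'$ is adjacent in $\Gamma_h$ to a member of $D$, and hence to all of $D$. Every member of $B\setminus D'\subseteq D$ is then adjacent to $z$, and hence to all of $D'$. So all pairs between $D'$ and $B\setminus D'$ have color $h$. This contradicts the connectedness of $B$ in $\Gamma_h^\times$.
\end{proof}

\begin{lemma}\label{structure}
If $|\tp(V)|\ge2$, then at least one of the following exists:
\begin{enumerate}
\item[(a)] a sharp split with a side $H$ such that $\tp(H)\subseteq B(\partial H)$;
\item[(b)] a twisted pair whose quadrants can be numbered so that $\tp(X_i)\subseteq M_i$ for $i=1,2,3$.
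\end{enumerate}
\end{lemma}

\begin{proof}
Call a set an \emph{end} if it is a side of a sharp split or a union of three quadrants of a twisted pair. Ends exist, by Lemma~\ref{inside} with $X=V$ and $M$ consisting of one voter's favorite. Take an end $Z$ of smallest cardinality.

If $Z$ does not yield (a) or (b), then it contains a set $X$ with $\tp(X)\not\subseteq M$, where $(X,M)$ is $(H,B(\partial H))$ or $(X_i,M_i)$, respectively. The boundary $\partial X$ is nonempty and its voters rank $M$ first. So Lemma~\ref{inside} gives a sharp split or a twisted pair with all its edges in $X$.

The set $\overline X$ is a halfspace or a union of two intersecting halfspaces, so it is connected. It therefore lies in a single side $Y$ of the new split, or in a single quadrant $Y$ of the new pair. The set $Y$ also contains a vertex of $X$, since $\emptyset\ne\partial Y\subseteq X$. Hence $\overline Y$ is an end properly contained in $X\subseteq Z$, a contradiction.
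\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Rescale the weights so that $q=1$. We use induction on $|V|$. If $\mu(V)<1$ we take $W=\emptyset$. Otherwise, if all voters have the same favorite, we elect it. So assume $|\tp(V)|\ge2$. We use the induction hypothesis in the following form.
\begin{quote}
$(*)$ For every nonempty convex $X\subsetneq V$ and every weighting $\nu$ of $V$ there is $W\subseteq\tp(X)$ with $|W|\le\nu(V)$ such that $\nu(S(c,W))<1$ whenever $S(c,W)$ meets $X$.
\end{quote}
To obtain $(*)$, move the weight of each voter to her gate in $X$ and apply the theorem to the profile on $X$. Every support is convex. If it meets $X$, it therefore contains the gates of all its voters, and its weight does not decrease when the weights are moved.

If some halfspace $H$ has $\mu(H)<1$, apply $(*)$ to $\overline H$ and $\mu$. Every support either meets $\overline H$ or lies in $H$, so we are done. From now on every halfspace has weight at least $1$.

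\smallskip\noindent\emph{Dividing the voters.}
Using Lemma~\ref{structure}, we choose a split $\{L,R\}$, convex sets $L'\subseteq L$ and $R'\subseteq R$, sets $M,N\subseteq A$ and a voter $y\in R'$ as follows.
\begin{description}
\item[Case 1.] Statement (a) holds. Put $L'=L=H$, $R'=R$, $M=B(\partial L)$ and $N=B(\partial R)$, and take $y\in\partial R$.
\item[Case 2.] Statement (b) holds and $\mu(X_i)\ge1$ for some $i\in\{1,2,3\}$. Put $L'=L=L_i$, $R'=R$, $M=M_i$ and $N=M_{i+2}$, and take $y\in\partial X_{i+2}$.
\item[Case 3.] Statement (b) holds and $\mu(X_i)<1$ for $i=1,2,3$. Exchanging the indices $1$ and $3$ if necessary, assume $L_2=X_1\cup X_2$. Put $L=L_2$, $L'=X_2$, $R'=X_0$, $M=M_2$ and $N=M_0$, and take $y\in\partial X_0$.
\end{description}
In each case $b=\tp(y)$ belongs to $N$.

\smallskip\noindent\emph{Choosing the committee.}
Write $\mu(L)=j+\lambda$, where $j\ge1$ is an integer and $0\le\lambda<1$. Let $\nu$ be $\mu|_R$ with an additional weight $\lambda$ placed on $y$. Applying $(*)$ to $R'$ and $\nu$ gives a set $W_R$ with $|W_R|\le\mu(V)-j$. Put
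\[
J=S(b,W_R)\cap R.
\]
If $b\in W_R$, then $J=\emptyset$. Otherwise $y\in J$, so $S(b,W_R)$ meets $R'$ and contains the additional weight. In both cases
\begin{equation}\label{inflow}
\mu(J)+\lambda<1 .
\end{equation}
Now apply $(*)$ to $L'$ and $\mu|_{L\cup J}$ to get a set $W_L$. By \eqref{inflow} we have $\mu(L\cup J)<j+1$, so $|W_L|\le j$. Hence $W=W_L\cup W_R$ has at most $\mu(V)$ members.

We claim that $W_L$ meets $M$. It is nonempty, because $\mu(L)\ge1$. This settles Cases 1 and 3, where $\tp(L')\subseteq M$. In Case 2, suppose that $W_L$ misses $M_i$. Each $w\in W_L$ is then the favorite of a voter outside $X_i$. The voters of $X_i$ prefer $M_i$ to $w$, by Lemma~\ref{twisted}(i) if $w\in B$ and by Lemma~\ref{twisted}(iii) otherwise. Thus $X_i\subseteq S(a,W_L)$ for $a\in M_i$. As $\mu(X_i)\ge1$, this contradicts the choice of $W_L$.

\smallskip\noindent\emph{Bounding the supports.}
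Let $c\in A$ and suppose that $S=S(c,W)$ is nonempty. Note that $S=S(c,W_L)\cap S(c,W_R)$.

Suppose first that $S\subseteq R$. If $S$ meets $R'$, then $\mu(S)\le\nu(S)<1$ by the choice of $W_R$. If not, we are in Case 3 and $S\subseteq X_3$, so again $\mu(S)<1$.

Suppose now that $S$ meets $L$. Since $W_L$ meets $M$, Lemma~\ref{sharp} or Lemma~\ref{twisted}(iv) shows that
\begin{equation}\label{dominate}
\text{every voter of $S\cap R$ prefers $N$ to $c$.}
\end{equation}
These voters prefer $b$ to $c$ and $c$ to $W_R$, so $S\subseteq L\cup J$. If $S$ meets $L'$, then $\mu(S)<1$ by the choice of $W_L$.

It remains to consider Case 3 with $S$ meeting $X_1$ but not $X_2$. Being convex, $S$ then misses $X_3$. If $S\subseteq X_1$, its weight is less than $1$. Otherwise $S$ meets $R$, and \eqref{dominate} implies that $W_R$ has no member in $N=M_0$. So $W_R\subseteq\tp(X_0)\setminus M_0$, and Lemma~\ref{twisted}(iii) gives $X_3\subseteq J$. Hence $S\subseteq X_1\cup(J\setminus X_3)$. In Case 3 we have $j=1$ and $\lambda=\mu(X_1)+\mu(X_2)-1$. Therefore, by \eqref{inflow},
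\[
\mu(S)<\mu(X_1)+1-\lambda-\mu(X_3)=2-\mu(X_2\cup X_3)\le1,
\]
because $X_2\cup X_3$ is a halfspace. This completes the proof.
\end{proof}

\begin{cor}\label{droop}
Let a profile be intermediate on a median graph, and replace each voter by any number of copies, possibly none, so that there are $n\ge1$ voters in all. The resulting profile has a stable committee of each size $k\in\{1,\dots,m\}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{main} with the multiplicities as weights and $q=\lfloor n/(k+1)\rfloor+1$. Then $|W|\le n/q<k+1$, and every support has at most $q-1\le n/(k+1)$ voters. Enlarging $W$ to size $k$ can only shrink the supports.
\end{proof}

A cyclic triple on three alternatives has no stable committee of size one, and deleting alternatives preserves intermediateness. The case $k=1$ of the corollary therefore excludes cyclic triples, which is the Condorcet domain theorem of \cite{CPS}.

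\begin{cor}\label{characterization}
For a set $\mathcal D$ of linear orders on $A$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal D$ is a Condorcet domain;
\item[(ii)] the restriction of any profile over $\mathcal D$ to any nonempty $A'\subseteq A$ has a stable committee of each size $k\in\{1,\dots,|A'|\}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) $\Rightarrow$ (ii). The restriction of $\mathcal D$ to $A'$ is a Condorcet domain. Add majority relations to it until it is closed, and apply Theorem~\ref{closure} and Corollary~\ref{droop}.

(ii) $\Rightarrow$ (i). The case $k=1$ excludes cyclic triples.
\end{proof}

The bound $n/(k+1)$ cannot be lowered for any $k$, even on a path. Take $k+1$ voters and alternatives $a_1,\dots,a_{k+1}$. Let voter $i$ rank the $a_j$ by increasing $|i-j|$, breaking ties in favor of smaller $j$. This profile is single-crossing. Every committee of size $k$ omits the favorite of some voter, and that alternative has at least $1=n/(k+1)$ supporter.

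\section{Algorithmic aspects of stability}

The proof of Theorem~\ref{main} is constructive, but for a profile from an arbitrary Condorcet domain the median graph may be too large to write down. We show that the construction can be carried out using the given rankings alone.

\begin{theorem}
There is an algorithm which, given $n$ linear orders on $m$ alternatives that belong to a common Condorcet domain and an integer $k\in\{1,\dots,m\}$, finds a stable committee of size $k$ in time polynomial in $n$ and $m$.
\end{theorem}

\begin{proof}
Let $V$ be the closed domain obtained from the input orders by repeatedly adding majority relations, and let $G$ be its median graph. We follow the proof of Theorem~\ref{main} with the integer weights and quota of Corollary~\ref{droop}, without rescaling. A recursive call receives a convex set $X\subseteq V$, described as an intersection of sets $V_{ab}$, and a list of its orders of positive weight. Weights remain integers and their total never exceeds $n$, so this list has at most $n$ entries. Adjacent vertices of $G$ are different orders. Hence, by (M3), every halfspace of the graph induced on $X$ has the form $X\cap V_{ab}$, and all sets passed to further calls have a description of the required kind.

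\smallskip\noindent\emph{Basic operations.}
Two comparisons made by a majority relation are both made by one of the orders aggregated, since two majorities intersect. By induction, $V_{ab}\cap V_{cd}$ is nonempty if and only if it contains an input order. By the Helly property we can thus test any intersection $Y$ of sets $V_{ab}$ for emptiness in polynomial time. This lets us list $\tp(Y)$, find the pairs on which $Y$ is unanimous, and produce a vertex of $Y$ by fixing one comparison at a time. We can also compute the gate of an order $v$ in $Y$. By (M2) it agrees with $Y$ on the unanimous pairs and with $v$ on all other pairs.

\smallskip\noindent\emph{Finding the division.}
Within a call there are at most $\binom m2$ splits. We can test which of them cross and construct the graphs $\Gamma_h$ and $\Gamma_h^\times$. For a side $H$ of $h$, the gate $x$ in $H$ of a vertex on the other side lies in $\partial H$. Lemma~\ref{block} then gives $B(\partial H)$ and the block $B$ of the edge of $h$ at $x$. All edges of $h$ have block $B$ if and only if $B(\partial H)\subseteq B$. So we can list all sharp splits and all twisted pairs. For the latter, the sets $M_i$ and $L_i$ are obtained from the components of $\Lambda$, and a vertex of $\partial X_i$ is again found as a gate. Trying all of them, we find (a) or (b) of Lemma~\ref{structure}. The remaining steps only involve comparing weights, computing gates and deciding which listed orders belong to $J$.

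\smallskip\noindent\emph{The number of calls.}
Passing to a proper convex subset makes at least one more pair unanimous, so the depth of the recursion is at most $\binom m2$. A call makes at most two further calls. If it makes two, they lie on opposite sides of a split that is sharp or belongs to a twisted pair. The ends of every edge of such a split have different favorites. Since the voters with a given favorite form a convex set, no alternative is a favorite on both sides. The recursion tree therefore has at most $m$ leaves, and there are $O(m^3)$ calls in all.
\end{proof}

\section{Conclusion}

We have shown that intermediateness on a median graph guarantees a locally stable committee of every size with the exact Droop quota. Thus any restriction on a domain of linear orders that removes Condorcet's paradox also removes this multi-winner counterpart of it, and on such a domain a stable committee can be found in polynomial time.

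Local stability compares a challenger only with a voter's best representative. Core stability in the sense of \cite{PSk} also takes her other representatives into account, and our argument does not establish it. Whether every Condorcet domain admits core-stable committees is a question we leave open.

\end{document}
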